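\documentclass{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\cyc}{\operatorname{cyc}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Binary Matrix Completion from Positive Entries:\\ A Characterization of the Efficiently Solvable Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In positive and unlabeled (PU) matrix completion, a binary matrix must be recovered from a random subset of its ones. Existing guarantees treat one structural assumption at a time, usually a form of low rank. We ask which assumptions admit an efficient algorithm at all, and we answer the question, up to polynomial factors, for every class of binary matrices that is closed under selecting rows and columns. The answer is a single parameter, the cycle dimension $d$. It measures how quasirandom a member of the class can look to an observer who has partial information about each row and column. For a fixed class and accuracy, we give a polynomial-time algorithm that completes every $N\times N$ member at sampling rate ${\cal O}(d^3\log d/N)$, even if a fraction of order $1/d$ of the entries is corrupted. Conversely, when $d$ is large, completion at a rate of order $d^{1/8}/N$ with a corrupted fraction $d^{-1/8}$ would solve a testing problem on which all polynomials of degree up to a constant times $N$ fail. Under the low-degree hypothesis for block models, $d$ therefore determines the sample complexity of efficient noise-tolerant completion, and observing zeros as well as ones helps only polynomially.
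\end{abstract}

Binary matrix completion, PU learning, Nonconvex constraints, Statistical--computational gaps

\section{Introduction}
Matrix completion asks for a matrix of which only a few entries are known. For real matrices of low rank the problem is well understood \cite{CR}. Many data sets are binary, however, and this led to 1-bit matrix completion \cite{DPBW}. In link prediction and in recommendation from implicit feedback even less is recorded: some of the ones are seen, and a blank entry may be either a zero or a missed one. This is PU matrix completion \cite{HND}.

Some structure must be assumed, because a uniformly random binary matrix cannot be completed. Hsieh et al.\ \cite{HND} bound a nuclear norm. Liu and Shan \cite{LS} regard this convex surrogate as too crude, and minimize a weighted loss over binary matrices with a nonconvex penalty on the singular values. Their synthetic targets are obtained by thresholding a low-rank matrix, and such targets need not have low rank themselves. The choice of regularizer is thus part of a larger question. For which classes of binary matrices can the weighted loss be minimized accurately, from few observations and in polynomial time?

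With unlimited time, the number of observations needed per row is governed by the VC dimension. In polynomial time the answer is believed to be different already for block models \cite{DKMZ,Xu}, and we know of no criterion that applies to a general class.

In this paper, we give such a criterion. Suppose that something is already known about every row and every column. If the remaining uncertainty leaves a trace in the degrees or in the $4$-cycles of the matrix, the observations can be used to learn more. If it leaves no trace, the matrix is close to a block model below its Kesten--Stigum threshold. We show that one of the two always happens, and that the first step can be repeated without new observations until the matrix is recovered.

Our contributions are the following.
\begin{itemize}
\item \emph{We define the cycle dimension $d$ of a class. We give one algorithm that, for every class, completes the matrix in polynomial time at a sampling rate polynomial in $d$ per row. The rows and columns of the target are arbitrary, and the output belongs to the class.}
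\item \emph{We prove a converse for every class. Below a fixed power of $d$, noise-tolerant completion solves a testing problem that is hard for polynomials of linear degree, even when zeros are observed too.}
\item \emph{We estimate $d$ in examples. It is polynomial in $k$ for thresholded rank-$k$ matrices, and exponential in $k$ for their analogue over a finite field, although both classes have VC dimension about $k$.}
\end{itemize}

Section 2 reviews related work. Section 3 sets up the problem and states the main results. Section 4 presents the algorithm and its analysis, Section 5 treats the examples, and Section 6 concludes. The proofs are in the appendices.

\textbf{Notation}: Matrices are written in uppercase boldface. For $m\times n$ arrays, $\av{\bX}=\frac1{mn}\sum_{i,j}X_{ij}$, and products inside $\av{\cdot}$ are entrywise. We write $\conv$ for the convex hull and $|\cdot|$ for the Euclidean norm of a vector. For an operator, $\|\cdot\|$ is the operator norm and $\|\cdot\|_s$ is the Schatten $s$-norm. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Running times count arithmetic operations.

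\section{Related work}
The PU model was introduced in \cite{HND} and developed in \cite{HSS,LS}. These methods control the singular values of the estimate or of an underlying real matrix. Srebro et al.\ \cite{SAJ} bounded the generalization error of thresholded low-rank matrices without any norm constraint, but gave no efficient algorithm. The most general efficient method we know is singular value thresholding \cite{Cha,Xu}. Combined with Haussler's packing lemma \cite{Hau}, the bound of \cite{Xu} gives error $\varepsilon$ on a class of VC dimension $h$ from about $(C/\varepsilon)^{h+1}+C\log N$ sampled positions per row. This is exponential in $h$ for every class.

For block models, the Kesten--Stigum threshold is conjectured to be the limit of efficient detection \cite{DKMZ}, and it is attained \cite{AS}. Low-degree polynomials provide evidence for the conjecture \cite{HS,BBKMW}, and they give lower bounds for graphon estimation over the class of all block models \cite{LG}. Our second-moment calculation follows \cite{BBKMW,KWB}. What is new on this side is that a hard block model is extracted from an arbitrary class.

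The closest results in spirit concern ordinary supervised learning, where the features are visible. There, statistical query dimensions characterize weak and strong learning \cite{BFJKMR,Fel}, and the weak one is polynomially related to discrepancy under product distributions \cite{She}. In matrix completion the features on both sides are hidden. Our parameter is a conditional version of the $4$-cycle criterion for quasirandomness \cite{CGW}. Signed counts of stars and short cycles also govern constant-degree tests for many block models \cite{BB}.

The algorithm uses several known devices: guessing the hidden label of a random vertex \cite{AKK}, refinement by cut-norm approximation \cite{FK,AN}, and updating a model until it passes a family of tests \cite{TTV,HKRR}.

\section{Problem formulation}
Let $\bM\in\{0,1\}^{m\times n}$ be the target. Each of its ones is revealed independently with a known probability $\delta$. Let $\mathbf A$ be the indicator matrix of the revealed ones, and put $\bY=\mathbf A/\delta$, so that $\E\bY=\bM$. The recovery error of a binary matrix $\bX$ is
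\[
R(\bX)=\frac1{mn}\|\bX-\bM\|_F^2=\av{|\bX-\bM|}.
\]

A class $\cM$ of binary matrices of all sizes is \emph{hereditary} if it is closed under selecting rows and columns, in any order and with repetition. The class \emph{generated} by a matrix $W$ consists of all matrices $(W(x_i,y_j))_{ij}$. We call $x_i$ and $y_j$ the \emph{types} of row $i$ and column $j$. The target is \emph{$\zeta$-close} to $\cM$ if $\av{|\bM-\bM^\circ|}\le\zeta$ for some $\bM^\circ\in\cM$. Let $h\ge1$ be the least common bound on the VC dimensions of the row sets and column sets of the members of $\cM$.

We consider the nonconvex problem
\begin{equation}\label{model}
\min_{\bX\in\cM}\ \ell(\bX),\qquad \ell(\bX)=\av{\bX(1-2\bY)}.
\end{equation}
Up to an affine change, $\ell$ is the weighted loss of \cite{NDRT,HND,LS}, with weight $1-\delta/2$ on the observed ones and $\delta/2$ elsewhere. For every $\bX\in[0,1]^{m\times n}$,
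\begin{equation}\label{unbiased}
\av{|\bX-\bM|}=\av{\bM}+\ell(\bX)+2\av{\bX(\bY-\bM)}.
\end{equation}

\head{The cycle dimension.} A \emph{hinted prior} $\pi$ on $\cM$ consists of a matrix $W\in\cM$, a random distribution $\mu$ on its rows, and an independent random distribution $\nu$ on its columns. Both $\mu$ and $\nu$ take finitely many values, and we call them \emph{hints}. They describe what is already known about a row or a column. Given the hints, draw $x\sim\mu$ and $y\sim\nu$ independently, and put
\begin{gather*}
p_{\mu\nu}=\E_{x,y}W(x,y),\qquad Z_{\mu\nu}(x,y)=W(x,y)-p_{\mu\nu},\\
a_{\mu\nu}(x)=\E_yZ_{\mu\nu}(x,y),\qquad b_{\mu\nu}(y)=\E_xZ_{\mu\nu}(x,y).
\end{gather*}
Thus $a$ and $b$ are the fluctuations of the degrees. For independent copies $(\mu',x')$ and $(\nu',y')$, the signed $4$-cycle density given the four hints is
\[
\cyc=\E_{x,x',y,y'}\big[Z_{\mu\nu}(x,y)\,Z_{\mu'\nu}(x',y)\,Z_{\mu'\nu'}(x',y')\,Z_{\mu\nu'}(x,y')\big].
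\]
Averaging over the hints as well, define the \emph{uncertainty} and the \emph{signal} of $\pi$ by
\[
v(\pi)=\E[p_{\mu\nu}(1-p_{\mu\nu})],\qquad \Delta(\pi)=\E a^2+\E b^2+\E\cyc^2 .
\]
The \emph{cycle dimension} of $\cM$ at accuracy $\varepsilon$ is
\begin{equation}\label{dim}
d_\varepsilon(\cM)=\sup\{1/\Delta(\pi):\ v(\pi)\ge\varepsilon\}.
\end{equation}
It is large exactly when some prior is uncertain and yet has almost no signal.

\head{Theorem 1} (Main Result 1). \textit{Let $\cM$ be hereditary, let $0<\varepsilon\le1/4$, and let $d\ge\max\{d_\varepsilon(\cM),1/\varepsilon\}$ be finite. Suppose that $\bM$ is $1/(Cd)$-close to $\cM$.}
\begin{itemize}
\item[(a)] \textit{Let $\cM$ be generated by a known $K\times K$ matrix, $K\ge2$. If
\[
\delta\min(m,n)\ge Cd^2\ln K,
\]
then with probability at least $1-2e^{-(m+n)}$ Algorithm 2 returns $\hat\bX\in\cM$ with $R(\hat\bX)\le3\varepsilon$. Its running time is $(mnK)^{{\cal O}(1)}\exp(Cd^2\ln^2(Kd))$.}
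\item[(b)] \textit{For a general class, $h\le d$. Put $K=\lceil(Cd)^h\rceil$, and supply the algorithm with the finite list of $K\times K$ members of $\cM$. If $m+n\ge K^2$ and
\[
\delta\min(m,n)\ge Cd^2h\ln d,
\]
then the same error bound holds with the same probability. The running time is $(mn)^{{\cal O}(1)}$ times a factor that depends only on $d$.}
\end{itemize}
The proof can be found in Appendix B.

For the converse we let the algorithm see more. In \emph{two-sided sampling at rate $\delta$}, every entry, zero or one, is revealed independently with probability $\delta$. Discarding the revealed zeros gives the PU model. A function has \emph{degree at most $t$} if it is a sum of terms, each of which depends on the hints and on the observations at no more than $t$ positions.

\head{Theorem 2} (Main Result 2). \textit{Let $\cM$ be hereditary, let $0<\varepsilon\le1/4$, and let $1\le d<d_\varepsilon(\cM)$. Fix $\zeta$ and $D$ with
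\[
56\,d^{-1/4}\le\zeta\le\varepsilon/4,\qquad 0<D\le c\,\zeta d^{1/4}.
\]
There are two block models $\mathbb P_0$ and $\mathbb P_1$ for an $N\times N$ binary matrix, with a fixed number of blocks and with public hints, that have the following properties as $N\to\infty$. Both are observed by two-sided sampling at rate $2D/N$.}
\begin{itemize}
\item[(a)] \textit{Under $\mathbb P_1$, the matrix is $\zeta$-close to $\cM$ with probability $1-o(1)$.}
\item[(b)] \textit{Suppose that an algorithm, given a two-sided sample at rate $D/N$ of any matrix $\zeta$-close to $\cM$, achieves $R\le\varepsilon/2$ with probability $1-o(1)$. Then one call to it distinguishes $\mathbb P_0$ from $\mathbb P_1$ with error $o(1)$, with polynomial overhead.}
\item[(c)] \textit{There are $c_1,C_1>0$, independent of $N$, such that $\E_1f\le C_1(\E_0f^2)^{1/2}$ for every $f$ of degree at most $c_1N$.}
\end{itemize}
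The proof can be found in Appendix C.

Both theorems are unconditional. To pass from (c) to all efficient algorithms we need the \emph{low-degree hypothesis} \cite{HS,KWB}: for such pairs of block models, (c) rules out polynomial-time tests with error $o(1)$. Very general forms of this hypothesis are false \cite{BHJK}. The case used here is a form of the Kesten--Stigum conjecture.

Let $s_\varepsilon(\cM)$ be the infimum of the numbers $s\ge1$ with the following property. Some polynomial-time algorithm achieves $R\le\varepsilon$ with probability $1-o(1)$ whenever $\delta N\ge s$ and the $N\times N$ target is $(1/s)$-close to $\cM$. As in the theory of statistical queries, one number bounds both the sample size and the tolerance.

\head{Corollary 1.} \textit{Let $0<\varepsilon\le1/4$ and $d=\max\{d_\varepsilon(\cM),1/\varepsilon\}$. Then
\[
s_{3\varepsilon}(\cM)\le Cd^3\ln d .
\]
If $d\ge(C/\varepsilon)^8$ and the low-degree hypothesis holds, then
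\[
s_{\varepsilon/2}(\cM)\ge c\,d^{1/8},
\]
and this remains true under two-sided sampling.}

\medskip
The first bound is Theorem 1(b). For finite $d$, the second is Theorem 2 with $d/2$ in place of $d$ and with $\zeta=d^{-1/8}$. If $d$ is infinite, the same argument applies to arbitrarily large finite values.

\section{Algorithm}
Subsection 4.1 describes the basic update, and Subsection 4.2 shows how the observations supply the tests that drive it. Subsection 4.3 assembles the algorithm, and Subsection 4.4 analyzes it. Throughout, $W$ is a known $K\times K$ matrix and $M^\circ_{ij}=W(x_i,y_j)$ for unknown types $x_i,y_j$. We use the following result.

\head{Theorem 3} \cite{AN}. \textit{There are an absolute constant $c_0\in(0,1]$ and a deterministic polynomial-time algorithm that, given a real matrix $\mathbf G$, finds signs $u_i,u'_j$ for which $\sum G_{ij}u_iu'_j$ is at least $c_0$ times its maximum over all signs.}

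\medskip
Put $\gamma=c_0/(30d)$. The constant in Theorem 1 is chosen so that $\av{|\bM-\bM^\circ|}\le\gamma$.

\subsection{Basic algorithm}
We keep a \emph{belief} $\mu_i$ about the type of each row and a belief $\nu_j$ about the type of each column. Beliefs are probability distributions. We abbreviate $p_{\mu_i\nu_j}$ to $P_{ij}$, and define $Z_{ij},a_{ij},b_{ij}$ in the same way. Progress is measured by
\[
\Theta=\frac1m\sum_i\ln\frac1{\mu_i(x_i)}+\frac1n\sum_j\ln\frac1{\nu_j(y_j)}\ \ge0,
\]
which equals $2\ln K$ for uniform beliefs.

A \emph{test} $F$ is a family of functions $F_{ij}(x,y)\in[-1,1]$. Its gap compares the truth with the beliefs:
\[
\gap(F)=\av{F_{ij}(x_i,y_j)-\E_{x\sim\mu_i,\,y\sim\nu_j}F_{ij}(x,y)}.
\]
The algorithm cannot compute $\Theta$ or the gap. Nevertheless, a test with a large gap can be used by guessing the type of a single column.

\begin{algorithm}[ht]
\caption{Basic update}
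\KwIn{beliefs $\mu_i,\nu_j$ and a test $F$}
\eIf{a fair coin shows heads}{
draw a column $j_0$ and a type $y$ uniformly at random\;
multiply each $\mu_i(x)$ by $\exp(\gamma F_{ij_0}(x,y)/4)$ and normalize\;}{
compute $t_j(y)=\frac1m\sum_i\E_{x\sim\mu_i}F_{ij}(x,y)$\;
multiply each $\nu_j(y)$ by $\exp(\gamma t_j(y)/4)$ and normalize\;}
\end{algorithm}

\head{Lemma 1.} \textit{If $\gap(F)\ge\gamma$, then with probability at least $\gamma/(16K)$ Algorithm 1 decreases $\Theta$ by at least $\gamma^2/32$.} The proof can be found in Appendix A.

\subsection{Construction of the tests}
The current beliefs form a hinted prior: take the beliefs of a uniformly random row and a uniformly random column as the hints. While this prior is uncertain, \eqref{dim} guarantees a signal. We turn the signal into tests in two steps.

\textbf{S1}. Choose a \emph{witness} $w_{ij}(x,y)$ that maximizes
\[
\beta=\av{\E_{x\sim\mu_i,\,y\sim\nu_j}[Z_{ij}(x,y)\,w_{ij}(x,y)]}
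\]
among the candidates below. Each candidate comes with a family $\cH$ of matrices.
\begin{itemize}
\item $w_{ij}=a_{ij}(x)$. The family consists of the matrices $(a_{ij}(\hat x_i))$ for all choices of types $\hat x_i$.
\item $w_{ij}=b_{ij}(y)$. The family consists of the matrices $(b_{ij}(\hat y_j))$.
\item For a row $i'$, a column $j'$ and types $x',y'$, put
\[
f_i(x)=Z_{ij'}(x,y'),\quad g_j(y)=Z_{i'j}(x',y),\quad c_{ij}=\E[f_i(x)Z_{ij}(x,y)g_j(y)],
\]
where $x\sim\mu_i$ and $y\sim\nu_j$. Take $w_{ij}=c_{ij}f_i(x)g_j(y)$. The family consists of the matrices $(u_iu'_jc_{ij})$ for all signs $u_i,u'_j$.
\end{itemize}

\textbf{S2}. Find $\hat\bH\in\cH$ that maximizes $\av{(\bY-\bP)\bH}$. For the first two families this is done exactly, one row or column at a time. For the third it is done within the factor $c_0$ by Theorem 3.

The three tests are
\[
F^0_{ij}=|Z_{ij}|,\qquad F^1_{ij}=-Z_{ij}w_{ij},\qquad F^2_{ij}=Z_{ij}\hat H_{ij}.
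\]

The beliefs come to depend on $\bY$ in a complicated way. The same observations can still be reused, because every matrix that we correlate with $\bY$ is built from the convex hull of one small set. This set is
\[
\cC_W=\{(u_iu'_jW(\bar x_i,\bar y_j))_{ij}:\ u_i,u'_j\text{ signs},\ \bar x_i,\bar y_j\text{ types}\},
\]
and it has at most $(2K)^{m+n}$ elements.

\head{Lemma 2.} \textit{Let $\cC$ be a fixed set of at most $(4K)^{m+n}$ matrices with entries in $[-1,1]$, and let $0<\gamma\le1$. If $\delta\min(m,n)\ge C\gamma^{-2}\ln K$, then with probability at least $1-e^{-(m+n)}$,}
\begin{equation}\label{event}
|\av{(\bY-\bM)\bH}|\le\gamma\qquad\text{for all }\bH\in\conv\cC .
\end{equation}

Call the beliefs \emph{accurate} if $\av{|\bM^\circ-\bP|}\le2\varepsilon+\gamma$.

\head{Lemma 3.} \textit{Suppose that \eqref{event} holds for $\cC_W$. For any beliefs that are not accurate, one of $F^0,F^1,F^2$ has gap at least $\gamma$.} The proofs of Lemmas 2 and 3 can be found in Appendix A.

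\subsection{The whole algorithm}
Algorithm 2 makes many independent runs, and keeps the candidate with the smallest loss in \eqref{model}. Steps 4 and 5 round the beliefs to a member of the class without increasing the loss. Steps 6 and 7 perform \textbf{S1}, \textbf{S2} and the basic update. For a general class, the runs are made for every $W$ in the supplied list and all candidates are compared at the end.

\begin{algorithm}[ht]
\caption{PU matrix completion by belief refinement}
\KwIn{$\bY$, $W$, $\gamma$, and $T=\lfloor64\gamma^{-2}\ln K\rfloor+1$}
\For{$\lceil(m+n)(48K/\gamma)^T\rceil$ independent runs}{
set all beliefs to be uniform\;
\For{$t=1,\dots,T$}{
choose each $\hat x_i$ to minimize $\sum_j(1-2Y_{ij})\,\E_{y\sim\nu_j}W(\hat x_i,y)$\;
choose each $\hat y_j$ to minimize $\sum_i(1-2Y_{ij})W(\hat x_i,\hat y_j)$, and record the candidate $(W(\hat x_i,\hat y_j))_{ij}$\;
construct $F^0,F^1,F^2$ by \textbf{S1} and \textbf{S2}\;
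apply Algorithm 1 to one of them, chosen uniformly at random\;}}
\KwResult{a recorded candidate $\hat\bX$ with the smallest $\ell(\hat\bX)$}
\end{algorithm}

\subsection{Algorithm analysis}
\textbf{Convergence analysis}. Fix observations for which \eqref{event} holds. While the beliefs are not accurate, Lemmas 1 and 3 show that an iteration decreases $\Theta$ by $\gamma^2/32$ with conditional probability at least $\gamma/(48K)$. Since $\Theta$ starts at $2\ln K$ and is nonnegative, this cannot happen in all $T$ iterations. Hence a run reaches accurate beliefs with probability at least $(\gamma/(48K))^T$. The probability that no run does so is at most $e^{-(m+n)}$.

\head{Time complexity}. There are $mnK^2+2$ candidate witnesses, so an iteration takes $(mnK)^{{\cal O}(1)}$ time. The total number of iterations is at most $(m+n)\exp(Cd^2\ln^2(Kd))$. The exponent of $m$ and $n$ is therefore an absolute constant.

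\section{Applications}
By Corollary 1, deciding whether a class can be completed efficiently reduces to estimating \eqref{dim}. A binary matrix has \emph{sign rank} at most $k$ if it equals $I_{\mathbf x_i^\top\mathbf y_j>0}$ for vectors in $\mathbb R^k$ whose inner products are all nonzero. Thresholding any real matrix of rank $k-1$ gives such a matrix.

\head{Theorem 4.}
\begin{itemize}
\item[(a)] \textit{The matrices of sign rank at most $k$ satisfy $d_\varepsilon\le(k^2/\varepsilon)^8$.}
\item[(b)] \textit{The entrywise Boolean functions of $t$ matrices of sign rank at most $k$ satisfy $d_\varepsilon\le C_{k,t}\,\varepsilon^{-8}$, where $C_{k,t}$ depends only on $k$ and $t$.}
\item[(c)] \textit{The class generated by the point--hyperplane incidence matrix of the $k$-dimensional projective space over $\mathbb F_q$ satisfies $d_\varepsilon\ge q^{2k+4}$ for $\varepsilon\le1/(3q)$.}
\end{itemize}
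The proof can be found in Appendix D.

\subsection{Thresholded low-rank and geometric matrices}
Part (a) covers the synthetic model of \cite{LS} with arbitrary real factors. No margin, incoherence or distributional assumption is needed. Theorem 1 completes these matrices from $(k/\varepsilon)^{{\cal O}(1)}$ sampled positions per row, in place of the exponential bound for singular value thresholding quoted in Section 2. Part (b) covers every semialgebraic relation of bounded complexity, such as the intersection of disks or segments, since polynomial inequalities become linear in the monomials. In both cases the exponent of $1/\varepsilon$ does not depend on the dimension.

\subsection{Finite geometries}
The class in part (c) has VC dimension at most $k$, as does the class in part (a). Exhaustive search treats them alike. Indeed, by Lemma 2 and the approximation in Appendix B, both applied with $\gamma=c\varepsilon$, it achieves error $\varepsilon$ on any class for large $N$ once $\delta N\ge C\varepsilon^{-2}h\ln(1/\varepsilon)$.

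Efficient algorithms do not. Under the low-degree hypothesis, part (c) with $q=2$ shows that noise-tolerant completion needs $2^{\Omega(k)}$ sampled positions per row at constant accuracy. With $q$ of order $1/\varepsilon$ and $k$ large, it needs $\varepsilon^{-\Omega(k)}$. The exponential dependence on the VC dimension is thus unavoidable for some classes and avoidable for others, and the cycle dimension tells them apart.

\section{Conclusion}
We showed that, under the low-degree hypothesis, the cycle dimension determines up to polynomial factors how many observations efficient noise-tolerant completion needs on any hereditary class of binary matrices. A single algorithm attains the upper bound from positive entries alone. The only obstruction is a prior that is uncertain and conditionally quasirandom.

Several questions remain. The exponents in Corollary 1 do not match. The lower bound uses a small amount of corruption to make the degrees exactly regular, and we have not proved it for uncorrupted matrices. The running time contains a very large factor depending on $d$, so the algorithm is not a practical one. Finally, we have not determined whether the hints can be dropped from \eqref{dim}, and we have not treated nonuniform sampling.

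\appendix
\section{Proofs of Lemmas 1--3}
\textbf{Proof of Lemma 1.} Write $\gap(F)=\frac1n\sum_jG_j+G'$, where
\begin{align*}
G_j&=\frac1m\sum_i\big[F_{ij}(x_i,y_j)-\E_{x\sim\mu_i}F_{ij}(x,y_j)\big],\\
G'&=\frac1n\sum_j\big[t_j(y_j)-\E_{y\sim\nu_j}t_j(y)\big].
\end{align*}
If $G'\ge\gamma/2$, consider the event that the coin shows tails. Otherwise the $G_j$ have average at least $\gamma/2$. Since $G_j\le2$, at least a fraction $\gamma/8$ of them are at least $\gamma/4$. In this case, consider the event that the coin shows heads, $j_0$ is such a column, and $y=y_{j_0}$. Either event has probability at least $\gamma/(16K)$.

On that event, each belief on one side is multiplied by $e^{\theta t}$, where $\theta=\gamma/4$ and $t$ is a function with $|t|\le1$. On average over that side, the value of $t$ at the true type exceeds its mean under the belief by at least $\gamma/4$. Hoeffding's lemma gives $\ln\E e^{\theta t}\le\theta\E t+\theta^2/2$. So $\Theta$ decreases by at least $\theta\gamma/4-\theta^2/2=\gamma^2/32$. \hfill$\square$

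\head{Proof of Lemma 2.} For fixed $\bH\in\cC$, the variables $(Y_{ij}-M_{ij})H_{ij}$ are independent and centered. Their absolute values and their variances are at most $1/\delta$. By Bernstein's inequality, the bound in \eqref{event} fails with probability at most $2\exp(-3\gamma^2\delta mn/8)$. Now use $mn\ge\min(m,n)(m+n)/2$ and a union bound. The inequality extends to $\conv\cC$ by linearity. \hfill$\square$

\head{Proof of Lemma 3.} Let $\pi$ be the hinted prior formed by the beliefs. The mean of $F^0$ under the beliefs is $2v(\pi)$, and its value at the true types is $\av{|\bM^\circ-\bP|}>2\varepsilon+\gamma$. If $v(\pi)<\varepsilon$, then $\gap(F^0)\ge\gamma$ and we are done. So assume that $v(\pi)\ge\varepsilon$, which gives $\Delta(\pi)\ge1/d$.

\emph{The witness is good.} The first two candidates have $\beta=\E a^2$ and $\beta=\E b^2$. A candidate of the third kind has $\beta=\av{c_{ij}^2}$. For the hints of the rows $i,i'$ and the columns $j,j'$,
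\[
\cyc=\E_{x'\sim\mu_{i'},\,y'\sim\nu_{j'}}[Z_{i'j'}(x',y')\,c_{ij}],
\]
where $c_{ij}$ is formed from $(i',j',x',y')$. Hence $\cyc^2\le\E_{x',y'}c_{ij}^2$. Averaging over $i,j,i',j'$ shows that some candidate has $\beta\ge\E\cyc^2$. The chosen witness therefore has
\[
\beta\ge\frac1{3d}=\frac{10\gamma}{c_0}.
\]

\emph{The noise is small on $\cH$.} We claim that each $\bH\in\cH$ is a difference of two elements of $\conv\cC_W$. Draw all $\bar x_i\sim\mu_i$ and $\bar y_j\sim\nu_j$ independently. Then
\begin{align*}
a_{ij}(\hat x_i)&=\E\,W(\hat x_i,\bar y_j)-\E\,W(\bar x_i,\bar y_j),\\
c_{ij}&=\E[f_i(\bar x_i)g_j(\bar y_j)W(\bar x_i,\bar y_j)]-(\E f_i)(\E g_j)\,\E\,W(\bar x_i,\bar y_j),
\end{align*}
and $b_{ij}$ is treated like $a_{ij}$. The set $\conv\cC_W$ is closed under multiplying rows and columns by numbers in $[-1,1]$, so the claim follows. By \eqref{event} and $\av{|\bM-\bM^\circ|}\le\gamma$,
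\begin{equation}\label{noise}
|\av{(\bY-\bM^\circ)\bH}|\le4\gamma\qquad\text{for all }\bH\in\cH .
\end{equation}

\emph{One of the tests has a gap.} Suppose that $\gap(F^1)<\gamma$. This means
\[
\av{(M^\circ_{ij}-P_{ij})\,w_{ij}(x_i,y_j)}>\beta-\gamma .
\]
The matrix $(w_{ij}(x_i,y_j))$ lies in $\conv\cH$. By \eqref{noise}, the maximum in \textbf{S2} is at least $\beta-5\gamma$. Applying \eqref{noise} once more,
\[
\av{(\bM^\circ-\bP)\hat\bH}\ge c_0(\beta-5\gamma)-4\gamma\ge\gamma .
\]
The left side equals $\gap(F^2)$, because $F^2$ has mean zero under the beliefs. \hfill$\square$

\section{Proof of Theorem 1}
(a) By Lemma 2, we may assume \eqref{event} for $\cC_W$. By Subsection 4.4, we may also assume that some iteration has accurate beliefs. Each assumption fails with probability at most $e^{-(m+n)}$. At that iteration, steps 4 and 5 each replace an average by a minimum, so the recorded candidate has loss at most $\ell(\bP)$. Hence $\ell(\hat\bX)\le\ell(\bP)$. Both $\hat\bX$ and $\bP$ lie in $\conv\cC_W$, so \eqref{unbiased} and \eqref{event} give
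\[
R(\hat\bX)\le\av{|\bP-\bM|}+4\gamma\le2\varepsilon+6\gamma\le3\varepsilon .
\]
The running time was bounded in Subsection 4.4.

(b) Suppose that $h$ columns of a member are shattered by its rows. Take constant hints, with $\nu$ uniform on these columns and $\mu$ uniform on $2^h$ rows that realize all patterns. Then
\[
v=\frac14,\qquad \E a^2=\frac1{4h},\qquad b=0,\qquad \cyc=\frac1{16h}.
\]
So $\Delta\le1/h$ and $h\le d$. Shattered rows are handled symmetrically.

Haussler's lemma \cite{Hau} states that a family of binary vectors of VC dimension at most $h$ has a subfamily of size at most $(C/\xi)^h$ that approximates every member within normalized Hamming distance $\xi$, for any $\xi\in(0,1)$. Choose a member of $\cM$ within distance $\gamma/2$ of $\bM$. Apply the lemma with $\xi=\gamma/4$ to its rows, and replace every row by its representative. The result is in $\cM$, so we may do the same with its columns. We obtain $\bM^\circ\in\cM$ with $\av{|\bM-\bM^\circ|}\le\gamma$ that has at most $K$ distinct rows and at most $K$ distinct columns.

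Thus $\bM^\circ$ lies in the class generated by some $W$ in the list. That class is contained in $\cM$, so its cycle dimension is at most $d$. The list has at most $2^{K^2}\le2^{m+n}$ members, so Lemma 2 applies to the union of all the sets $\cC_W$. The argument of part (a) now applies to the best candidate over the whole list. Finally, $\ln K\le Ch\ln d$. \hfill$\square$

\section{Proof of Theorem 2}
Fix a hinted prior with $v\ge\varepsilon$ and $\Delta\le1/d$. Let $z=(\mu,x,\bar x)$, where $x$ and $\bar x$ are independent draws from the hint $\mu$. Define $z'=(\nu,y,\bar y)$ in the same way. For functions $U_{\mu\nu}(x,y)$ and weights $\rho_{\mu\nu}\ge0$, let $\cK(U,\rho):L^2(z')\to L^2(z)$ be the integral operator with kernel
\[
\rho_{\mu\nu}\,U_{\mu\nu}(x,y)\,U_{\mu\nu}(\bar x,\bar y).
\]
Given the hints, the barred and unbarred variables are independent. Expanding the trace therefore gives
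\begin{equation}\label{trace}
\|\cK(U,\rho)\|_4^4=\E\big[\rho_{\mu\nu}\rho_{\mu'\nu}\rho_{\mu'\nu'}\rho_{\mu\nu'}\cyc_U^2\big],
\end{equation}
where $\cyc_U$ is defined like $\cyc$, with $U$ in place of $Z$. In particular,
\begin{equation}\label{op}
\|\cK(Z,1)\|\le\|\cK(Z,1)\|_4\le\Delta^{1/4}.
\end{equation}

\head{Step 1: making the degrees regular.} Fix the hints and drop them from the notation. Put $\theta=(\E_xa^2+\E_yb^2)^{1/4}$. Since $a$ and $b$ are orthogonal components of $Z$, we have $\theta\le1$. Call $x$ bad if $|a(x)|>\theta$, and call $y$ bad if $|b(y)|>\theta$. By Markov's inequality, each of these events has probability at most $\theta^2$.

Let $Z^1$ equal $Z$ when neither argument is bad, and zero otherwise. Then $p+Z^1\in[0,1]$. Every row mean and column mean of $Z^1$ is at most $\theta+\theta^2\le2\theta$ in absolute value. Hence
\[
Z^2=Z^1-\E_xZ^1-\E_yZ^1+\E_{x,y}Z^1
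\]
has zero row and column means, and $|Z^2-Z^1|\le6\theta$. Here the superscripts are labels. Put $\eta=\zeta/4$ and
\[
U=\frac{Z^2}{1+12\theta},\qquad p'=\frac12+\frac{1-2\eta}{1+12\theta}\Big(p-\frac12\Big),\qquad W'=p'+(1-2\eta)U .
\]
Since $|p+Z^2-\frac12|\le\frac12+6\theta$, both $W'$ and $p'$ lie in $[\eta,1-\eta]$, and $|W'-(p+Z^2)|\le\eta+6\theta$. Since $|Z^2|\le1+6\theta$, we have $|U|\le1$ and $|U-Z^2|\le12\theta$. Consequently,
\[
\E_{x,y}|W'-W|\le\eta+14\theta,\qquad \E_{x,y}(U-Z)^2\le C\theta^2 .
\]
Now average over the hints. We have $\E\theta^4\le1/d$, so Jensen's inequality yields
\begin{equation}\label{close}
\E|W'-W|\le\eta+14d^{-1/4}\le\zeta/2,\qquad \E(U-Z)^2\le Cd^{-1/2}.
\end{equation}
Both $U$ and $Z$ are bounded by one, so $\|\cK(U,1)-\cK(Z,1)\|_2\le Cd^{-1/4}$. Take
\[
\rho=\frac{(1-2\eta)^2}{p'(1-p')}\le\frac8\zeta .
\]
Then \eqref{trace}, \eqref{op} and $\|\cdot\|_4\le\|\cdot\|_2$ give
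\begin{equation}\label{lambda}
\lambda:=\|\cK(U,\rho)\|\le\frac8\zeta\,\|\cK(U,1)\|_4\le\frac{C}{\zeta d^{1/4}} .
\end{equation}

\head{Step 2: the two models.} Draw hints $\mu_i,\nu_j$ independently and make them public. Draw hidden types $x_i\sim\mu_i$ and $y_j\sim\nu_j$. Given these, the entries of $\bM$ are independent Bernoulli variables. Their means are $W'_{\mu_i\nu_j}(x_i,y_j)$ under $\mathbb P_1$ and $p'_{\mu_i\nu_j}$ under $\mathbb P_0$. The matrix $\bM^\circ=(W(x_i,y_j))$ belongs to $\cM$. Under $\mathbb P_1$, the distance $\av{|\bM-\bM^\circ|}$ has mean at most $\zeta/2$ by \eqref{close}, and variance ${\cal O}(1/N)$. This proves (a).

\head{Step 3: from completion to testing.} Assign each revealed entry to a training set or a test set by a fair coin. The training set is a two-sided sample at rate $D/N$. Run the algorithm on it, stopping at its time bound if necessary, to obtain a binary matrix. Let $S$ be the fraction of test entries that this matrix predicts wrongly. Given the training set, every other position belongs to the test set independently with the same probability. With probability $1-o(1)$, the test set has size of order $N$.

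Under $\mathbb P_1$, condition on $\bM$ and on the output. Then $S$ is within $o(1)$ of the recovery error, so $S\le\varepsilon/2+o(1)$ with probability $1-o(1)$.

Under $\mathbb P_0$, condition on the hints, the training data and the output. The test entries are still independent Bernoulli variables with means $p'$. By \eqref{close}, $\E|p'-p|\le\zeta/2$. Thus, with probability $1-o(1)$,
\[
S\ge\E\min(p',1-p')-o(1)\ge v-\zeta/2-o(1)\ge7\varepsilon/8-o(1).
\]
Comparing $S$ with $3\varepsilon/4$ proves (b).

\head{Step 4: the low-degree bound.} Put $\delta=2D/N$, and let $\xi_e$ indicate that position $e$ is revealed. Given the hints and the types, the likelihood ratio of the observations is $\prod_e(1+L_e)$, where
\[
L_e=\xi_e\,\frac{(M_e-p'_e)(W'_e-p'_e)}{p'_e(1-p'_e)} .
\]
Under $\mathbb P_0$ these variables are independent and centered, for fixed hints and types. Let $\bar L_e$ be formed from a second, independent draw of the types. Then $\E_0[L_e\bar L_e]=\delta k_e$, where $k_{ij}$ is the kernel of $\cK(U,\rho)$ at $(z_i,z'_j)$.

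Let $L^{\le t}$ be the projection of $d\mathbb P_1/d\mathbb P_0$ onto the functions of degree at most $t$. By orthogonality,
\begin{equation}\label{second}
\E_0(L^{\le t})^2=\sum_{|E|\le t}\delta^{|E|}\,\E\prod_{e\in E}k_e\le\sum_{s=0}^t\frac{\delta^s}{s!}\,\E\Big(\sum_ek_e\Big)^s,
\end{equation}
where $E$ ranges over sets of positions. The inequality holds because every monomial in the $k_e$ has nonnegative expectation. Indeed, given the hints, that expectation is a product of weights $\rho$ and a square.

Write the singular value decomposition of the kernel as $\sum_{l=1}^r\lambda_l\phi_l(z)\psi_l(z')$, with $0<\lambda_l\le\lambda$. The kernel has mean zero in each argument, because $U$ has zero row and column means. Hence $\boldsymbol\phi=(\phi_l)$ and $\boldsymbol\psi=(\psi_l)$ are centered vectors with identity covariance. Their norms are bounded by some $B$, since the prior is finite. Neither $r$ nor $B$ depends on $N$. With the independent sums $\mathbf u=\sum_i\boldsymbol\phi(z_i)$ and $\mathbf u'=\sum_j\boldsymbol\psi(z'_j)$,
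\[
\Big|\sum_ek_e\Big|\le\lambda\,|\mathbf u|\,|\mathbf u'| .
\]
For a unit vector $\mathbf w$ and $1\le s\le N/B^2$, Bernstein's inequality gives
\[
\E|\mathbf w^\top\mathbf u|^s\le\big(C\sqrt{sN}+CsB\big)^s\le(CsN)^{s/2}.
\]
The unit sphere of $\mathbb R^r$ has a $1/2$-net of size at most $5^r$. It follows that $\E|\mathbf u|^s\le5^r(CsN)^{s/2}$, and the same holds for $\mathbf u'$. Since $s!\ge(s/e)^s$, for $t\le N/B^2$ the right side of \eqref{second} is at most
\[
25^r\sum_{s\ge0}(CD\lambda)^s .
\]
By \eqref{lambda}, $CD\lambda\le1/2$ when the constant $c$ in the theorem is small enough. The Cauchy--Schwarz inequality, applied to $\E_1f=\E_0[fL^{\le t}]$, proves (c). \hfill$\square$

\section{Proof of Theorem 4}
We begin with a sufficient condition for signal. Suppose that each hint has a feature map, $\boldsymbol\phi_\mu(x)$ or $\boldsymbol\psi_\nu(y)$, with values in a Euclidean unit ball. Suppose also that each pair of hints has a matrix $\mathbf B_{\mu\nu}$ with $\|\mathbf B_{\mu\nu}\|_F\le1$ and
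\begin{equation}\label{feature}
\E_{x,y}\big[Z_{\mu\nu}(x,y)\,\boldsymbol\phi_\mu(x)^\top\mathbf B_{\mu\nu}\boldsymbol\psi_\nu(y)\big]\ge\kappa\,p_{\mu\nu}(1-p_{\mu\nu}).
\end{equation}
Apply $\cK(Z,1)$ to the function $\boldsymbol\psi_\nu(y)^\top\boldsymbol\psi_\nu(\bar y)$, and pair the result with $\boldsymbol\phi_\mu(x)^\top\boldsymbol\phi_\mu(\bar x)$. Both functions are bounded by one, so
\[
\|\cK(Z,1)\|\ge\E_{\mu,\nu}\big\|\E_{x,y}[Z_{\mu\nu}\,\boldsymbol\phi_\mu\boldsymbol\psi_\nu^\top]\big\|_F^2\ge(\kappa v)^2 .
\]
By \eqref{op}, which holds for every hinted prior, $\Delta\ge(\kappa v)^8$.

\medskip
(a) We use the transform of Forster \cite{For}, in the following form \cite{Tyl}. For every absolutely continuous random vector $\mathbf x\in\mathbb R^k$ there is an invertible $\mathbf T$ such that $\mathbf{Tx}/|\mathbf{Tx}|$ has second moment matrix $\mathbf I/k$.

Perturb the vectors that represent $x$ and $y$ by independent uniform noise in a ball so small that no sign changes. Let $\mathbf T_\mu$ and $\mathbf S_\nu$ be the transforms of the two perturbed laws, and let $\tilde{\boldsymbol\phi}$ and $\tilde{\boldsymbol\psi}$ be the resulting unit vectors. Put
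\[
\mathbf B_{\mu\nu}=\frac{\mathbf T_\mu^{-\top}\mathbf S_\nu^{-1}}{\|\mathbf T_\mu^{-\top}\mathbf S_\nu^{-1}\|_F},\qquad g=\tilde{\boldsymbol\phi}^\top\mathbf B_{\mu\nu}\tilde{\boldsymbol\psi}.
\]
Then $g>0$ exactly when $W=1$. Also $|g|\le1$ and $\E g^2=1/k^2$. Therefore
\[
\E[Zg]=(1-p)\,\E g_++p\,\E g_-\ge p(1-p)\,\E|g|\ge p(1-p)/k^2 .
\]
Averaging $\tilde{\boldsymbol\phi}$ and $\tilde{\boldsymbol\psi}$ over the noise gives features that satisfy \eqref{feature} with $\kappa=1/k^2$.

\medskip
(b) We build a partition of each side that depends only on the hint of that side. This is a weak form of the oblivious regularity lemma of \cite{TY}. Perturb all $t$ pairs of vectors as in (a), and consider one of the $t$ matrices. With $g$ as above, $|g|\ge1/(2k)$ with probability at least $1/(2k^2)$. Cut the unit sphere into finitely many cells of diameter less than $1/(4k)$. If $|g|\ge1/(2k)$ at one point of a pair of cells, then $g$ has constant sign on that pair.

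Partition each side according to the cell of its unit vector. Repeat this inside each part of positive probability, using the conditional law, which is again absolutely continuous. After $\lceil2k^2\ln(3t)\rceil$ rounds, the pair of parts fails to determine the sign with probability at most $1/(3t)$. Do the same for each of the $t$ matrices in turn. Each side then has at most $r$ parts, where $r$ depends only on $k$ and $t$. The pair of parts determines $W$ with probability at least $2/3$.

Hence, for some $\sigma\in\{0,1\}$, the pairs of parts on which $W$ is constantly $\sigma$ have probability at least $1/3$. Let $\mathbf G$ be their indicator matrix, and put $\mathbf B_{\mu\nu}=(2\sigma-1)\mathbf G/r$. Let the feature of a type be the vector of its probabilities of falling into the various parts. The left side of \eqref{feature} is then at least $|\sigma-p|/(3r)$, so \eqref{feature} holds with $\kappa=1/(3r)$.

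\medskip
(c) Take constant uniform hints. The incidence matrix has $n_0\ge q^k$ rows and columns, and it is regular with density $p\in[1/(q+1),1/q]$. So $a=b=0$ and $v\ge1/(3q)$. Moreover, $WW^\top$ equals $q^{k-1}\mathbf I$ plus a multiple of the all-ones matrix. Viewed as an operator between the uniform probability spaces, $Z$ thus satisfies
\[
\|Z\|^2=q^{k-1}/n_0^2\le q^{-k-1},\qquad \|Z\|_2^2=p(1-p)\le1/q .
\]
Hence $\cyc=\|Z\|_4^4\le q^{-k-2}$, and $\Delta\le q^{-2k-4}$. \hfill$\square$

\end{document}
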